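# Exact minimax rates for the estimation of a quantile density function by wavelet methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the quantile density of a distribution with bounded support from an iid sample. For $1\le p,r,q\le\infty$ and $s_*=s-(1/r-1/p)_+>0$, we determine the order of the minimax $\mathbb L_p$ risk over a ball of $B^s_{r,q}$, logarithmic factors included. When $s-1/r<1/2$, this order contains an additional term $n^{-s_*/2}$, caused by the uncertain position of the quantiles. A thresholding estimator attains it without knowledge of the ball, provided that the wavelets have more than $s$ vanishing moments. We also obtain the exact order under an additional Hölder condition.

*Keywords:* Quantile density, Minimax lower bounds, Adaptive estimation, Wavelet thresholding, Spacings

*2020 MSC:* 62G07, 62G20, 62C20

## 1. Introduction

**Motivation.** The quantile density governs the precision of sample quantiles and determines the hazard rate at a given quantile. Its estimators are usually judged against the rates of ordinary density estimation. This paper determines when those rates can be reached, and what replaces them when they cannot.

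**On the quantile function.** Let $X_1,\dots,X_n$ be iid with an absolutely continuous quantile function
$$Q(u)=Q(0)+\int_0^u g(x)\,dx,\qquad u\in[0,1].$$
The nonnegative integrable function $g$ is the quantile density. If $X_1$ has a positive density $f$ on its support, then $g=1/f\circ Q$. The endpoints $Q(0)$ and $Q(1)$ are unknown, and $g$ may be unbounded.

**Overview of previous works.** Kernel estimators of $g$ are studied in [15], [7], [11] and [18]. For smooth $g$, uniform confidence bands are given in [8], and asymptotic normality of local polynomial estimators is proved in [10].

Our starting point is the work of Chesneau, Dewan and Doosti [3], which bounds the $\mathbb L_p$ risk of hard thresholding over Besov balls for $s>1/r$ and $p<\infty$. Their Theorem 3.2 needs no further smoothness, but gives at best $(\ln n/n)^{s/(2s+4)}$. Their Theorem 3.4 uses the warped wavelet calculations of [13] to come within logarithms of the density estimation rates of [6]. It assumes that $g$ is Hölder of order $1/2$, and its threshold depends on the Hölder constant.

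Shirazi and Doosti [17] use block thresholding for $p\ge2$, and announce the classical rates with or without logarithmic loss, depending on the ball. Our description of [17] rests on its abstract. We know of no published minimax lower bound specific to this problem.

**Contributions.** We prove matching upper and lower bounds for all $p,r,q\in[1,\infty]$ and $s>(1/r-1/p)_+$, using wavelets with more than $s$ vanishing moments.

- Without a Hölder condition, we improve every rate of [3, Theorem 3.2] by a power of $n$, and we cover balls of unbounded functions.
- We identify the region in which no estimator reaches the classical rates. In particular, the Hölder condition of [3, Theorem 3.4] cannot simply be deleted.
- Under a Hölder condition of any order in $(0,1)$, we obtain the exact rate. For order $1/2$, this removes the logarithm from the dense rate of [3, Theorem 3.4] and settles the cases left out of that theorem.

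The estimator uses neither $s,r,q$, nor the radius, nor the Hölder constant, nor the support. The new term in the rate has a simple origin. Moving a mass $n^{-1/2}$ from one side of the distribution to the other cannot be reliably detected, yet it translates the central part of $g$ by $n^{-1/2}$.

**Paper organization.** Section 2 constructs the estimator, Section 3 states the results, and Section 4 proves them. The study is theoretical and contains no simulations.

## 2. Wavelet estimators

**Wavelet expansion.** We use the orthonormal basis of [4] on $[0,1]$, made of continuously differentiable functions $\phi_{\tau,k}$, $0\le k<2^\tau$, and $\psi_{j,k}$, $j\ge\tau\ge1$, $0\le k<2^j$. The $\psi_{j,k}$ are orthogonal to polynomials of degree less than $N$. For some integer $L\ge1$, the function $\psi_{j,k}$ vanishes outside
$$S_{j,k}=\{x\in[0,1]:|x-k2^{-j}|\le L2^{-j}\}$$
and satisfies $\|\psi_{j,k}\|_\infty\le L2^{j/2}$ and $\|\psi'_{j,k}\|_\infty\le L2^{3j/2}$. For $L\le k<2^j-L$, it equals $2^{j/2}\psi(2^j\cdot-k)$.

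Set
$$c_{\tau,k}=\int_0^1 g\phi_{\tau,k},\qquad d_{j,k}=\int_0^1 g\psi_{j,k},\qquad \theta_j=\theta_j(g)=(2^{j/2}d_{j,k})_k .$$
For $x\in\mathbb R^{2^j}$, we use the normalized norms
$$|x|_m=\Big(2^{-j}\sum_k|x_k|^m\Big)^{1/m},\qquad |x|_\infty=\max_k|x_k|.$$

**Wavelet coefficients estimators.** Let $\Delta_i=X_{(i+1)}-X_{(i)}$ be the spacings of the ordered sample, and put
$$\hat c_{\tau,k}=\sum_{i=1}^{n-1}\phi_{\tau,k}(i/n)\Delta_i,\qquad \hat d_{j,k}=\sum_{i=1}^{n-1}\psi_{j,k}(i/n)\Delta_i .$$
These are the estimators of [3], without the two terms that involve the endpoints of the support. With $I_{j,k}=\{1\le i<n: k\le 2^ji/n<k+1\}$, we standardize them by
$$\hat a_{j,k}=1+2^j\sum_{i\in I_{j,k}}\Delta_i,\qquad y_{j,k}=\frac{\sqrt n\,\hat d_{j,k}}{\hat a_{j,k}}.$$

**Hard thresholding wavelet estimator.** Let $2^J\le\sqrt n<2^{J+1}$, fix $\kappa\ge4$, and write $\kappa_\ell=\kappa\sqrt\ell$. At level $j$, let $\hat\ell_j$ be the smallest $\ell\in\{1,\dots,j-1\}$ such that
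$$\#\{k:|y_{j,k}|>\kappa_\ell\}\ge2^{j-\ell},\tag{2.1}$$
and let $\hat\ell_j=j$ if there is none. For the loss $\mathbb L_\infty$, we always take $\hat\ell_j=j$. The estimator is
$$\hat g=\sum_k\hat c_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^J\sum_k\hat d_{j,k}\mathbf 1_{\{|y_{j,k}|>\kappa_{\hat\ell_j}\}}\psi_{j,k}.\tag{2.2}$$

Rule (2.1) is a dyadic variant of false discovery rate thresholding [1, 2]. Removing logarithms by level-dependent thresholds goes back to [5]. Scaling thresholds by a local mean is the wavelet–Fisz idea, see [9].

**Besov balls.** For $s,M>0$ and $r,q\in[1,\infty]$, define
$$[g]_{s,r,q}=\big\|(2^{js}|\theta_j|_r)_{j\ge\tau}\big\|_{\ell_q},\qquad
\mathcal G^s_{r,q}(M)=\{g\ge0:\ \|g\|_1\le1+M,\ [g]_{s,r,q}\le M\}.$$
Every class considered in [3] is contained in such a ball.

## 3. Theoretical results

### 3.1. Results over Besov balls

Fix $\gamma\in[1,\infty)$ and set $\mathcal R(\tilde g,g)=(\mathbb E\|\tilde g-g\|_p^\gamma)^{1/\gamma}$. The risk in [3] is $\mathcal R^p$ with $\gamma=p$.

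We call the parameters *dense* if $p<r(2s+1)$, *critical* if $p=r(2s+1)<\infty$, and *sparse* if $p>r(2s+1)$ or $p=\infty$. Two further numbers $\alpha$ and $\sigma$, specified in each theorem, measure the smoothness of $g$ in $\mathbb L_\infty$ and in $\mathbb L_p$. For $\alpha>0$, put
$$\varphi_n=\begin{cases}
n^{-s/(2s+1)}&\text{in the dense case},\\[2pt]
(\ln n/n)^{s/(2s+1)}(\ln n)^{(1-r/q)_+/p}&\text{in the critical case},\\[2pt]
(\ln n/n)^{\sigma/(2\alpha+1)}&\text{in the sparse case}.
\end{cases}$$
Our rate is
$$\rho_n=\begin{cases}\varphi_n&\text{if }\alpha\ge1/2,\\[2pt]
n^{-s/(2s+1)}+n^{-\sigma/2}&\text{if }\alpha<1/2.\end{cases}\tag{3.1}$$

**Theorem 3.1.** *There is $\kappa_0$, depending only on $\gamma$ and the basis, such that the following holds for each $\kappa\ge\kappa_0$. Let $p,r,q\in[1,\infty]$, $(1/r-1/p)_+<s<N$, $M>0$ and $\mathcal G=\mathcal G^s_{r,q}(M)$. Define $\rho_n$ with*
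$$\alpha=s-1/r,\qquad\sigma=s-(1/r-1/p)_+ .$$
*Then there are $c,C>0$ such that, for all large $n$,*
$$c\rho_n\le\inf_{\tilde g}\sup_{g\in\mathcal G}\mathcal R(\tilde g,g)\le\sup_{g\in\mathcal G}\mathcal R(\hat g,g)\le C\rho_n .\tag{3.2}$$
*The infimum runs over all estimators. The lower bound persists if the support is known to be $[0,1]$.*

The upper bound rests on splitting each empirical coefficient into signal, multiplicative noise and a displacement error (Lemma 4.1). The term $n^{-\sigma/2}$ in the lower bound comes from the translation described in the introduction.

For example, take $s=5/4$, $r=1$ and $p=3$. These parameters are dense and satisfy $s>1/r$, so the classical exponent is $5/14$. Theorem 3.2 of [3] gives the exponent $7/54$. The true minimax rate is $n^{-7/24}$.

**Remark 3.1.** The restriction $s>(1/r-1/p)_+$ is necessary. If $0<s\le1/r-1/p$, construction (d) in Section 4.3 shows that the minimax risk does not tend to zero.

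### 3.2. Results with an additional assumption

For $\eta\in(0,1)$ and $C_*>0$, consider the condition

**(A$_\eta$)** $\quad|g(x)-g(y)|\le C_*|x-y|^\eta$ for all $x,y\in[0,1]$.

Assumption (A) of [3] is the case $\eta=1/2$.

**Theorem 3.2.** *Let $\kappa\ge\kappa_0$, $p,r,q\in[1,\infty]$, $0<s<N$ and $M>0$. Let $\mathcal G$ consist of the elements of $\mathcal G^s_{r,q}(M)$ that satisfy* (A$_\eta$)*. If $s>\eta$, the conclusions of Theorem 3.1 hold with*
$$\alpha=\max(\eta,s-1/r),\qquad
\sigma=\begin{cases}s&\text{if }p\le r,\\ \alpha+(s-\alpha)r/p&\text{if }p>r.\end{cases}$$
*If $s\le\eta$, they hold with the rate that Theorem 3.1 assigns to $\mathcal G^\eta_{\infty,\infty}(M)$.*

Thus $1/2$ is the smallest Hölder order that removes the displacement term on every ball. For $\eta=1/2$ and $p<\infty$, the comparison with [3, Theorem 3.4] is as follows.

- In the dense case with $s>1/2$, the rate $(\ln n/n)^{s/(2s+1)}$ becomes $n^{-s/(2s+1)}$. For $s\le1/2$, the rate is $n^{-1/4}$.
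- The sparse case with $1/2<s<1/2+1/r$ is not covered there. Its rate is $(\ln n/n)^{1/4+(2s-1)r/(4p)}$.
- In the sparse case with $s\ge1/2+1/r$, their rate is optimal, and it is attained without knowing $C_*$.
- Their set $\mathcal D$ includes critical parameters with no additional logarithm. Our lower bound shows that such a factor is unavoidable when $q>r$, so these boundary cases must be excluded from their statement.

## 4. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants independent of $n,j,k$ and of $g$ in the class considered. Products of vectors are taken coordinatewise. We write
$$\epsilon_j=2^{j/2}n^{-1/2},\qquad\lambda=\sqrt{\ln n/n}.$$

### 4.1. Auxiliary results

The sets $S_{j,k}$ of a given level have bounded overlap. Hence, for $1\le m\le\infty$,
$$\Big\|\sum_k|x_k|\mathbf 1_{S_{j,k}}\Big\|_m\le C|x|_m,\qquad|\theta_j(v)|_m\le C\|v\|_m.\tag{4.1}$$
The level $j$ component of $g$ therefore has $\mathbb L_m$ norm at most $C|\theta_j|_m$, and its derivative has norm at most $C2^j|\theta_j|_m$. Suppose that $\|g\|_1\le C$ and $|\theta_j|_m\le C2^{-jt}$ for some $t>0$. Summing $2^{-jt}$ and $\min(1,2^jh)2^{-jt}$ over $j$ gives
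$$\|g\|_m\le C\qquad\text{and, if }t<1,\qquad\|g(\cdot+h)-g\|_{\mathbb L_m[0,1-h]}\le Ch^t.\tag{4.2}$$

We write $X_{(i)}=Q(U_{(i)})$ for uniform order statistics, with $U_{(0)}=0$ and $U_{(n+1)}=1$. By the classical representation of spacings [16], we may take
$$U_{(i+1)}-U_{(i)}=E_i/\Sigma,\qquad\Sigma=E_0+\dots+E_n,$$
where the $E_i$ are independent standard exponential variables. Bernstein's inequality [20, Theorem 2.8.2] states that, for real weights $\omega_i$,
$$\mathbb P\Big(\Big|\sum_i\omega_i(E_i-1)\Big|>x\Big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{\sum_i\omega_i^2},\frac{x}{\max_i|\omega_i|}\Big\}\Big).\tag{4.3}$$

Let $\hat U$ be the empirical distribution function of the uniform sample, and put
$$T=1+\sqrt n\sup_u|\hat U(u)-u|+nU_{(1)}+n(1-U_{(n)}).$$
Each moment of $T$ is bounded in $n$. Indeed, the second term has tail at most $2e^{-2x^2}$ by [14], and the last two have tails at most $e^{-x}$. Finally, set
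$$\xi_{j,k}=n^{-1/2}\sum_{i=0}^n\psi_{j,k}(i/n)E_i .$$

**Lemma 4.1.** *Suppose that $\|g\|_1\le C$ and $|\theta_j|_p\le C2^{-jt}$ for all $j$, where $0<t<1$. There is an event $\Omega_0$ with $\mathbb P(\Omega_0^c)\le Ce^{-c\sqrt n}$ on which, for $\tau\le j\le J$,*
$$2^{j/2}\hat d_{j,k}=\theta_{j,k}+\epsilon_j\hat a_{j,k}z_{j,k}+R_{j,k},\qquad|z_{j,k}|\le4|\xi_{j,k}|,$$
*and*
$$\sum_k|\hat c_{\tau,k}-c_{\tau,k}|+\sum_{j=\tau}^J|R_j|_p\le CT^4n^{-t/2}.\tag{4.4}$$
*On the same event, $|\hat a_j|_m\le1+4\|g\|_m$ for $1\le m\le\infty$.*

**Lemma 4.2.** *For $\tau\le j\le J$, each moment of $\xi_{j,k}$ is bounded uniformly in $n,j,k$. Let $\Omega_j$ be the event that*
$$\#\{k:|\xi_{j,k}|>\kappa_\ell/8\}\le2^{j-3\ell}\qquad\text{for }\ell=1,\dots,j.$$
*If $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $\gamma$ and the basis, then $\mathbb P(\Omega_j^c)\le2^{-4\gamma j}$.*

**Lemma 4.3.** *Let $y=\mu+z\in\mathbb R^{2^j}$, where $\#\{k:|z_k|>\kappa_\ell/2\}\le2^{j-3\ell}$ for $1\le\ell\le j$. Choose $\hat\ell$ by (2.1), and set*
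$$\tilde y_k=y_k\mathbf 1_{\{|y_k|>\kappa_{\hat\ell}\}},\qquad\pi=2^{-j}\#\{k:|\mu_k|>2\}.$$
*There are $w_k\ge1$ and $e_k\ge0$ such that*
$$|\tilde y_k-\mu_k|\le\min(|\mu_k|,w_k)+e_k,\qquad|w|_\infty\le C\sqrt j,\tag{4.5}$$
*and, for $1\le m<\infty$,*
$$|w|_m\le C_m,\qquad|e|_m\le C_m\pi^{2/m}.\tag{4.6}$$
*If $\hat\ell=j$ is imposed instead, (4.5) holds with $e=0$.*

**Lemma 4.4.** *There is $c_0>0$ with the following property. Let the integer $K\ge4$, the levels $j_1,\dots,j_\nu$ (repetitions allowed) and $\delta>0$ satisfy*
$$K\sum_i2^{-j_i}\le c_0,\qquad\delta\max_i2^{j_i/2}\le c_0,\qquad\delta\le c_0\sqrt{\ln K/n}.$$
*One can choose basis wavelets $\Psi_{i,l}$ of level $j_i$, for $i\le\nu$ and $l\le K$, with disjoint supports, such that the functions*
$$g_\omega=1+\delta\sum_{i=1}^\nu\Psi_{i,\omega_i},\qquad\omega\in\{1,\dots,K\}^\nu,$$
*are quantile densities of laws with support $[0,1]$, and*
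$$\inf_{\tilde g}\max_\omega\mathbb E\|\tilde g-g_\omega\|_p\ge c\,\delta\,\big\|(2^{j_i(1/2-1/p)})_{i\le\nu}\big\|_{\ell_p}.$$

### 4.2. Proofs of the auxiliary results

**Proof of Lemma 4.1.** Let $V_{j,k}=\bigcup_{i\in I_{j,k}}[U_{(i)},U_{(i+1)})$. Define $\Omega_0$ by the conditions
$$\Sigma\ge n/2\qquad\text{and}\qquad1/2\le2^j|V_{j,k}|\le2\quad\text{for all }\tau\le j\le J\text{ and all }k.$$
There are $O(\sqrt n)$ pairs $(j,k)$, and $\#I_{j,k}$ differs by at most $2$ from $n2^{-j}\ge\sqrt n$. Inequality (4.3) and a union bound give the stated probability. We now work on $\Omega_0$.

Let $a_{j,k}$ be the mean of $g$ over $V_{j,k}$. Then $\hat a_{j,k}=1+2^j|V_{j,k}|a_{j,k}$, so
$$a_{j,k}/2\le\hat a_{j,k}\le1+2a_{j,k}.$$
The sets $V_{j,k}$ of one level are disjoint, and Jensen's inequality gives $|a_j|_m\le2\|g\|_m$. This proves the last assertion.

Since $\hat U=i/n$ on $[U_{(i)},U_{(i+1)})$ and $\int\psi_{j,k}=0$,
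$$\begin{aligned}
\hat d_{j,k}-d_{j,k}={}&a_{j,k}\int_0^1\psi_{j,k}\circ\hat U+\int_0^1(g-a_{j,k})(\psi_{j,k}\circ\hat U-\psi_{j,k})\\
&-\Big(\psi_{j,k}(0)\int_0^{U_{(1)}}g+\psi_{j,k}(1)\int_{U_{(n)}}^1g\Big).
\end{aligned}$$
The first term equals $n^{-1/2}\hat a_{j,k}z_{j,k}$, where $z_{j,k}=(a_{j,k}/\hat a_{j,k})(n/\Sigma)\xi_{j,k}$. Thus $|z_{j,k}|\le4|\xi_{j,k}|$. Denote the other two terms, multiplied by $2^{j/2}$, by $R'_{j,k}$ and $R''_{j,k}$.

*The displacement term.* Put $h=2(L+T)2^{-j}$ and $W_k=\{u\in[0,1]:|u-k2^{-j}|\le h/2\}$. Because $|\hat U(u)-u|\le Tn^{-1/2}\le T2^{-j}$, the set $W_k$ contains $V_{j,k}$, and $\psi_{j,k}\circ\hat U-\psi_{j,k}$ vanishes outside $W_k$. This difference is bounded by $L2^{3j/2}Tn^{-1/2}$. Therefore
$$|R'_{j,k}|\le CT2^{3j}n^{-1/2}O_k,\qquad O_k=\iint_{W_k^2}|g(u)-g(v)|\,du\,dv.$$
Each point lies in at most $2^{j+1}h$ of the sets $W_k$. For $p<\infty$, Hölder's inequality and (4.2) give
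$$|O|_p^p\le2h^{2p-1}\iint_{|u-v|\le h}|g(u)-g(v)|^p\,du\,dv\le Ch^{(2+t)p}.$$
For $p=\infty$, the bound $|O|_\infty\le Ch^{2+t}$ follows directly from (4.2). Hence
$$|R'_j|_p\le CT^42^{j(1-t)}n^{-1/2}.$$
As $t<1$, the sum over $j\le J$ is at most $CT^4n^{-t/2}$.

*The endpoint term.* Let $1/m=(1/p-3t/4)_+$. Then $|\theta_j|_m\le2^{j(1/p-1/m)}|\theta_j|_p\le C2^{-jt/4}$, so $\|g\|_m\le C$. It follows that
$$D:=\int_0^{U_{(1)}}g+\int_{U_{(n)}}^1g\le CTn^{-1+1/m}.$$
At each level, only a bounded number of the $R''_{j,k}$ are nonzero. Thus
$$|R''_j|_p\le C2^{j(1-1/p)}D\le CTn^{-1/2-1/(2p)+1/m}\le CTn^{-\min(1/2,\,3t/4)}.$$
There are $O(\ln n)$ levels and $\min(1/2,3t/4)>t/2$, so the sum is at most $CTn^{-t/2}$.

Finally, $\phi_{\tau,k}$ is Lipschitz, so $|\hat c_{\tau,k}-c_{\tau,k}|\le C(Tn^{-1/2}+D)\le CTn^{-t/2}$. $\square$

**Proof of Lemma 4.2.** Comparing the Riemann sum with $\int\psi_{j,k}=0$ gives
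$$|\mathbb E\xi_{j,k}|\le n^{-1/2}(\|\psi'_{j,k}\|_1+\|\psi_{j,k}\|_\infty)\le C.$$
The weights in $\xi_{j,k}$ have a bounded sum of squares, and each has modulus at most $L\epsilon_j\le L/\sqrt j$. By (4.3),
$$\mathbb P(|\xi_{j,k}|>x)\le2e^{-c\min(x^2,\,x\sqrt j)}\qquad\text{for }x\ge C,$$
with constants depending only on the basis. This bounds the moments. For large $\kappa$ and $\ell\le j$, it also gives $\mathbb P(|\xi_{j,k}|>\kappa_\ell/8)\le2e^{-c\kappa\ell}$.

Let $L'=2L+1$. Variables $\xi_{j,k}$ whose indices $k$ are congruent modulo $L'$ are independent. If the condition defining $\Omega_j$ fails at $\ell$, there are at least $\nu=\lfloor2^{j-3\ell}\rfloor+1$ exceedances, and $\nu'=\lceil\nu/L'\rceil$ of them lie in one congruence class. For large $\kappa$, this has probability at most
$$\binom{2^j}{\nu'}(2e^{-c\kappa\ell})^{\nu'}\le(2eL'8^\ell e^{-c\kappa\ell})^{\nu'}\le e^{-c\kappa\ell\nu/(2L')}.$$
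Moreover $\ell\nu\ge j/3$. This is clear if $3\ell\ge j$. Otherwise $\nu\ge1+j-3\ell$, and $\ell\nu\ge j-2\ell\ge j/3$. Hence $\mathbb P(\Omega_j^c)\le je^{-c\kappa j/(6L')}$, which is at most $2^{-4\gamma j}$ for large $\kappa$. $\square$

**Proof of Lemma 4.3.** Put
$$x_k=|y_k-\tilde y_k|,\qquad w_k=1+x_k+|z_k|,\qquad e_k=|z_k|\mathbf 1_{\{|z_k|>\kappa_{\hat\ell}/2\}}.$$
If $y_k$ is discarded, the error is $|\mu_k|\le w_k$. If it is kept, the error is $|z_k|$. In that case either $|z_k|=e_k$, or $|z_k|\le\kappa_{\hat\ell}/2<|\mu_k|$. This proves the first part of (4.5).

The hypothesis at $\ell=j$ gives $|z|_\infty\le\kappa_j/2$. Hence $|w|_\infty\le C\sqrt j$, and $e=0$ when $\hat\ell=j$. So far, the choice of $\hat\ell$ has not been used.

Under (2.1), the proportion of indices with $x_k>\kappa_\ell$ is less than $2^{-\ell}$ for $\ell<\hat\ell$, and it is zero for $\ell\ge\hat\ell$. Therefore
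$$|x|_m^m\le\kappa_1^m+\sum_{\ell\ge1}\kappa_{\ell+1}^m2^{-\ell}\le C_m.$$
The same calculation bounds $|z|_m$, and hence $|w|_m$.

If $\hat\ell<j$, at least $2^{j-\hat\ell}-2^{j-3\hat\ell}\ge2^{j-\hat\ell-1}$ indices satisfy $|\mu_k|>\kappa_{\hat\ell}/2\ge2$. Thus $\pi\ge2^{-\hat\ell-1}$, and
$$|e|_m^m\le\sum_{\ell\ge\hat\ell}\kappa_{\ell+1}^m8^{-\ell}\le C_m4^{-\hat\ell}\le4C_m\pi^2.\qquad\square$$

**Proof of Lemma 4.4.** For small $c_0$, we can assign to the pairs $(i,l)$ disjoint open subintervals of $(1/4,3/4)$ of length $(2L+2)2^{-j_i}$. Each contains a set $S_{j_i,k}$, and we take $\Psi_{i,l}=\psi_{j_i,k}$. Then $1/2\le g_\omega\le3/2$ and $\int g_\omega=1$.

Let $Q_\omega(u)=\int_0^ug_\omega$. Since wavelets integrate to zero, $Q_\omega$ maps each chosen set $S_{j_i,k}$ onto itself and is the identity elsewhere. On such a set, it depends only on whether the corresponding wavelet is present.

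Suppose that $\omega$ and $\omega'$ differ only in coordinate $i$. The densities $1/g_\omega\circ Q_\omega^{-1}$ and $1/g_{\omega'}\circ Q_{\omega'}^{-1}$ are at least $2/3$. They agree outside a set of measure $C2^{-j_i}$, and differ by at most $C\delta2^{j_i/2}$. Bounding the Kullback divergence by the chi-square divergence, we find that the divergence between the two $n$-samples is at most $Cn\delta^2\le(\ln K)/4$.

Give $\omega$ the uniform prior and condition on all coordinates except $\omega_i$. By Fano's lemma [19, Chapter 2], every estimator of $\omega_i$ is wrong with probability at least
$$1-\frac{(\ln K)/4+\ln2}{\ln K}\ge\frac14 .$$

Let $B_i$ be the union of the supports of $\Psi_{i,1},\dots,\Psi_{i,K}$. Given $\tilde g$, let $\hat\omega_i$ minimize $\|\tilde g-1-\delta\Psi_{i,l}\|_{\mathbb L_p(B_i)}$ over $l$. On $\{\hat\omega_i\ne\omega_i\}$,
$$\|\tilde g-g_\omega\|_{\mathbb L_p(B_i)}\ge x_i:=\tfrac12\|\psi\|_p\,\delta\,2^{j_i(1/2-1/p)}.$$
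This settles $p=\infty$. For finite $p$, let $W=\sum_ix_i^p\mathbf 1_{\{\hat\omega_i\ne\omega_i\}}$ and $\bar W=\sum_ix_i^p$. Then
$$\mathbb E\|\tilde g-g_\omega\|_p\ge\mathbb EW^{1/p}\ge\bar W^{1/p-1}\,\mathbb EW\ge\bar W^{1/p}/4.\qquad\square$$

### 4.3. Proofs of the main results

We prove Theorem 3.1 together with the case $s>\eta$ of Theorem 3.2. Put $\beta=r(s-\alpha)\in(0,1]$, with $\beta=1$ if $r=\infty$. In both theorems, $\sigma=\alpha+\beta/\max(p,r)>0$.

The Besov condition gives $|\theta_j|_\infty\le M2^{-j(s-1/r)}$. Condition (A$_\eta$) gives $|\theta_j|_\infty\le C2^{-j\eta}$, because $\int\psi_{j,k}=0$. Thus $|\theta_j|_\infty\le C2^{-j\alpha}$ on $\mathcal G$. Interpolation with $|\theta_j|_r\le M2^{-js}$ yields
$$|\theta_j|_m\le C2^{-j(\alpha+\beta/\max(m,r))},\qquad1\le m\le\infty.\tag{4.7}$$

The quantity $\sigma(2s+1)-s(2\alpha+1)$ equals $2s(s-\alpha)$ if $p\le r$, and $(s-\alpha)(r(2s+1)/p-1)$ if $p>r$. For $\alpha>0$, the exponent $\sigma/(2\alpha+1)$ is therefore at least, equal to, or at most $s/(2s+1)$ in the dense, critical or sparse case, respectively. Comparing $2\alpha+1$ with $2$, we obtain
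$$n^{-s/(2s+1)}+n^{-\sigma/2}\le C\rho_n,\qquad\text{and}\qquad\varphi_n\le C\rho_n\ \text{ if }\alpha>0.\tag{4.8}$$

**Proof of the upper bounds.**

*Step 1: reduction.* We apply Lemma 4.1 with $t=\min\{\sigma,2s/(2s+1)\}$, so that $n^{-t/2}\le C\rho_n$. We always have $\|\hat g\|_\infty\le C\sqrt n$ and $\|g\|_p\le C$, so the event $\Omega_0^c$ is negligible. The levels $j>J$ contribute at most $C2^{-J\sigma}\le C\rho_n$.

On $\Omega_0$, we have $y_{j,k}=\mu_{j,k}+z_{j,k}$ with
$$\mu_{j,k}=\frac{\theta_{j,k}+R_{j,k}}{\epsilon_j\hat a_{j,k}}.$$
Let $\tilde\theta_j=\theta_j(\hat g)=\epsilon_j\hat a_j\tilde y_j$. At every level,
$$|\tilde\theta_j-\theta_j|_p\le|R_j|_p+\epsilon_j|\hat a_j|_p(\kappa_j+4|\xi_j|_\infty).$$
We use this bound when $\Omega_j$ fails. By Lemma 4.2 and the Cauchy–Schwarz inequality, the second terms then contribute to the risk at most
$$C\sum_j\epsilon_j2^j\,\mathbb P(\Omega_j^c)^{1/(2\gamma)}\le Cn^{-1/2}.$$

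When $\Omega_j$ holds, Lemma 4.3 applies. Since $\hat a_{j,k}\ge1$, it gives
$$|\tilde\theta_{j,k}-\theta_{j,k}|\le2|R_{j,k}|+\hat a_{j,k}(b_{j,k}+\epsilon_je_{j,k}),\qquad b_{j,k}=\min(|\theta_{j,k}|,\epsilon_jw_{j,k}).$$
From now on, sums over $j$ run over the levels $j\le J$ at which $\Omega_j$ holds. Put
$$H_j=\sum_k\hat a_{j,k}b_{j,k}\mathbf 1_{S_{j,k}},\qquad H=\Big\|\sum_jH_j\Big\|_p,\qquad G=\sum_j\epsilon_j|\hat a_je_j|_p .$$
By (4.4) and the moment bounds for $T$, it suffices to prove that, on $\Omega_0$,
$$H+G\le C\rho_n+C\sum_j|R_j|_p.\tag{4.9}$$

*Step 2: removal of the factors $\hat a_{j,k}$.* By (4.2) and Lemma 4.1, $|\hat a_j|_m\le C$ whenever $\alpha+\beta/\max(m,r)>0$. There are three cases.

(i) Suppose that $\alpha\le0$ and $\sigma\le1/2$. Then $p<\infty$, and $|\hat a_j|_m\le C$ for some $m>p$. Hölder's inequality and (4.6) give
$$H+G\le C\sum_j\epsilon_j\le Cn^{-1/4}\le Cn^{-\sigma/2},$$
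which proves (4.9).

(ii) Suppose that $\alpha\le0$ and $\sigma>1/2$. Then $\beta=1$ and $p,r<2$. For $1/m=1/p-1/2$, we have $m>r$ and $\alpha+1/m\ge\sigma-1/2>0$. Hence $|\hat a_jx|_p\le C|x|_2$ for every $x$. We set $\bar p=2$, and note that $\bar p<r(2s+1)$ because $s\ge\sigma>1/2$.

(iii) Suppose that $\alpha>0$. Then $|\hat a_j|_\infty\le C$, and we set $\bar p=p$.

In cases (ii) and (iii), we have $\bar p\le2p$ and $H\le C\sum_j|b_j|_{\bar p}$. If $p=\infty$, then $G=0$.

If $p<\infty$, let $\pi'_j$ and $\pi''_j$ be the proportions of indices with $|\theta_{j,k}|>\epsilon_j$ and with $|R_{j,k}|>\epsilon_j$. The proportion $\pi$ in Lemma 4.3 is at most $\pi'_j+\pi''_j$. By Markov's inequality,
$$\epsilon_j(\pi''_j)^{2/\bar p}\le\epsilon_j(\pi''_j)^{1/p}\le|R_j|_p .$$
Hence (4.6) gives
$$G\le C\sum_j\epsilon_j(\pi'_j)^{2/\bar p}+C\sum_j|R_j|_p.\tag{4.10}$$
Since $w_{j,k}\ge1$, we also have $\epsilon_j(\pi'_j)^{2/\bar p}\le|b_j|_{\bar p}$. Thus (4.9) follows whenever $\sum_j|b_j|_{\bar p}\le C\rho_n$.

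*Step 3: summation over the levels.* For $\zeta>1/(2s+1)$, splitting the sum at $2^j=n^{1/(2s+1)}$ gives two geometric series, and
$$\sum_j\epsilon_j\min\{1,(2^{-js}/\epsilon_j)^\zeta\}\le Cn^{-s/(2s+1)}.\tag{4.11}$$

*The case $\bar p<r(2s+1)$.* This covers (ii) and the dense part of (iii). Choose $1/(2s+1)<\zeta<\min(1,r/\bar p)$, and let $1/m=1/\bar p-\zeta/r>0$. We have $b_{j,k}\le|\theta_{j,k}|^\zeta\epsilon_j^{1-\zeta}w_{j,k}$, so
$$|b_j|_{\bar p}\le\epsilon_j^{1-\zeta}|\theta_j|_r^\zeta|w_j|_m\le C\epsilon_j(2^{-js}/\epsilon_j)^\zeta.$$
Also $|b_j|_{\bar p}\le\epsilon_j|w_j|_{\bar p}\le C\epsilon_j$. We conclude by (4.11) and (4.8).

*The sparse part of (iii).* By (4.5), $|b_j|_\infty\le C\lambda2^{j/2}$. Reading $r/p=0$ when $p=\infty$, interpolation and (4.7) give
$$|b_j|_p\le C\min\big\{\lambda^{1-r/p}2^{j(1-r(2s+1)/p)/2},\ 2^{-j\sigma}\big\}.$$
The first expression increases geometrically and the second decreases geometrically. They agree when $2^{j(\alpha+1/2)}=1/\lambda$. The sum is therefore at most $C\lambda^{2\sigma/(2\alpha+1)}=C\varphi_n$, and (4.8) applies.

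*The critical part of (iii).* Here $\pi'_j\le\min\{1,(M2^{-js}/\epsilon_j)^r\}$. The first sum in (4.10) is controlled by (4.11) with $\zeta=2r/p$.

For $H$ we sum pointwise, in the spirit of the Temlyakov property used in [12]. Let $\lambda_j=\lambda2^{j/2}$, so that $H_j\le C\lambda_j$, and define
$$Y(x)=\Big(\sum_jH_j(x)^r\lambda_j^{p-r}\Big)^{1/p}.$$
The levels with $\lambda_j\le Y(x)$ contribute at most $CY(x)$ to $\sum_jH_j(x)$. At the other levels, $H_j(x)\le Y(x)(Y(x)/\lambda_j)^{p/r-1}$, and these terms also sum to at most $CY(x)$. Using (4.1) and $p-r=2rs$, we get
$$H^p\le C\int_0^1Y^p\le C\lambda^{p-r}\sum_j(2^{js}|\theta_j|_r)^r\le C\lambda^{p-r}(\ln n)^{(1-r/q)_+}=C\varphi_n^p.$$
This proves (4.9) in all cases. $\square$

**Proof of the lower bounds.** It suffices to take $\gamma=1$. Each construction uses a small constant $c_1$ and produces laws with support $[0,1]$. We check that $[g]_{s,r,q}\le Cc_1$ and that, for any given $\eta\in(0,1)$ with $\eta\le\alpha$, the Hölder constant of order $\eta$ is at most $Cc_1$. The functions then belong to $\mathcal G$ for small $c_1$.

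For the functions of Lemma 4.4, the Hölder bound follows from $|\theta_j|_\infty\le Cc_12^{-j\alpha}$, by the summation that gave (4.2).

*(a) The rate $n^{-s/(2s+1)}$.* Apply Lemma 4.4 at a single level, with
$$2^j\asymp n^{1/(2s+1)},\qquad K=4,\qquad\nu=\lfloor c_02^j/4\rfloor,\qquad\delta=c_1n^{-1/2}.$$
Then $|\theta_j|_\infty\le Cc_12^{-js}$, which gives both constraints. The risk is at least $c\delta2^{j/2}\asymp n^{-s/(2s+1)}$.

*(b) The rate $\lambda^{2\sigma/(2\alpha+1)}$, for $\alpha\ge1/2$ outside the dense case.* Use a single level, with
$$2^{j(\alpha+1/2)}\asymp1/\lambda,\qquad K=\lceil2^{j\beta/2}\rceil,\qquad\nu=\lceil2^{j(1-\beta)}\rceil,\qquad\delta=c_1\lambda.$$
Lemma 4.4 applies because $K\nu2^{-j}\to0$, $\delta2^{j/2}\to0$ and $\ln K\asymp\ln n$. Moreover,
$$|\theta_j|_\infty\le Cc_12^{-j\alpha},\qquad|\theta_j|_r\le Cc_12^{-j(\alpha+\beta/r)}=Cc_12^{-js}.$$
The risk is at least $c2^{-j(\alpha+\beta/p)}\asymp\lambda^{2\sigma/(2\alpha+1)}$. This is $\varphi_n$ in the sparse case, and in the critical case when $q\le r$.

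*(c) The critical case with $q>r$ and $\alpha\ge1/2$.* Here $r<\infty$, so $\alpha<s$. Fix $1/(2s+1)<x_1<x_2<1/(2\alpha+1)$, and consider the $\Lambda\asymp\ln n$ levels with $n^{x_1}\le2^j\le n^{x_2}$. In Lemma 4.4, take $\delta=c_1\lambda$ and repeat level $j$ exactly
$$\nu_j=\big\lfloor\Lambda^{-r/q}\,2^j(\lambda2^{j(s+1/2)})^{-r}\big\rfloor
=\big\lfloor\Lambda^{-r/q}\,2^{j(1-\beta)}(\lambda2^{j(\alpha+1/2)})^{-r}\big\rfloor$$
times. The second expression shows that $\min_j\nu_j\to\infty$. The first shows that $\sum_j\nu_j2^{-j}\le n^{-2x_3}$ for some $x_3>0$. We may therefore take $K=\lceil n^{x_3}\rceil$.

At these levels, $|\theta_j|_\infty\le c_12^{-j\alpha}$ and $2^{js}|\theta_j|_r\le c_1\Lambda^{-1/q}$, so both constraints hold. Since $p/2=r(s+1/2)$, the risk is at least
$$c\lambda\Big(\sum_j\nu_j2^{j(p/2-1)}\Big)^{1/p}\asymp\big(\lambda^{p-r}\Lambda^{1-r/q}\big)^{1/p}\asymp\varphi_n.$$

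*(d) The rate $n^{-\sigma/2}$.* We apply a smooth deformation to an oscillating quantile function. A related device appears, for a different estimation problem, in [21].

Let $h=2^{-J}$. Put $\beta'=\beta$ if $p>r$ and $\beta'=0$ otherwise. Take a nonzero smooth function $\chi_0:\mathbb R\to[0,1]$ supported in $[0,1]$, and define
$$v(u)=A\sum_{l=0}^{\nu-1}\chi_0\Big(\frac{u-1/2}{h}-2l\Big),\qquad\nu=\lceil h^{\beta'-1}/32\rceil,\qquad A=c_1h^{s-\beta'/r}.$$
The function $v$ is supported in $[1/2,5/8]$, and $v\cdot v(\cdot-h)=0$. Since $\nu h\asymp h^{\beta'}$,
$$\|v\|_p\asymp c_1h^\sigma,\qquad\bar v:=\int v\le\|v\|_r\le Cc_1h^s.$$

For $j\le J$, (4.1) gives $|\theta_j(v)|_r\le Cc_1h^s$. For $j>J$, the vanishing moments give $|\theta_{j,k}(v)|\le CA(2^jh)^{-N}$, and at most $C2^j\nu h$ coefficients are nonzero. Hence $|\theta_j(v)|_r\le Cc_1h^s(2^jh)^{-N}$. As $0<s<N$, it follows that $[v]_{s,r,1}\le Cc_1$. If $\eta\le\alpha$, then $A\le c_1h^\eta$, and
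$$|v(x)-v(y)|\le CA\min(1,|x-y|/h)\le Cc_1|x-y|^\eta.$$
The same bounds hold for $v(\cdot-h)$.

Choose a smooth $\chi:[0,1]\to[0,1]$ that vanishes at $0$ and $1$ and equals $1$ on $[1/4,3/4]$. For large $n$, the map $\Gamma(u)=u-h\chi(u)$ is an increasing diffeomorphism of $[0,1]$. Define
$$g_0=1-\bar v+v,\qquad Q_0(u)=\int_0^ug_0,\qquad Q_1=Q_0\circ\Gamma .$$
Both $v\circ\Gamma$ and $v(\cdot-h)$ vanish outside $[1/2,5/8+h]$, and on this interval $\Gamma(u)=u-h$. Therefore
$$g_1:=Q_1'=(1-\bar v)(1-h\chi')+v(\cdot-h).$$
The first term has Besov and Hölder seminorms $O(h)$, so $g_0,g_1\in\mathcal G$. On $[1/4,3/4]$ we have $g_1-g_0=v(\cdot-h)-v$. Thus
$$\|g_1-g_0\|_p\ge\|v\|_p\ge ch^\sigma .$$

The two sampling laws are the images under $Q_0$ of the laws of $U$ and $\Gamma(U)$, where $U$ is uniform. The density of $\Gamma(U)$ is $1+O(h)$. The Kullback divergence $\mathcal K$ between the two $n$-samples is therefore at most $Cnh^2\le C$. The two error probabilities of any test sum to at least $e^{-\mathcal K}/2$ [19, Chapter 2]. Applied to the test that selects the $g_i$ nearest to $\tilde g$, this gives
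$$\inf_{\tilde g}\max_{i=0,1}\mathbb E\|\tilde g-g_i\|_p\ge ch^\sigma\asymp n^{-\sigma/2}.$$
This argument does not use $\sigma>0$, so it also proves Remark 3.1.

If $\alpha<1/2$, constructions (a) and (d) give the lower bound in (3.2). If $\alpha\ge1/2$, it follows from (a), (b) and (c). $\square$

**Proof of Theorem 3.2 when $s\le\eta$.** The class $\mathcal G$ is contained in $\mathcal G^\eta_{\infty,\infty}(M')$ for some $M'$, so Theorem 3.1 gives the upper bound.

For the lower bound, use the preceding constructions with $(s,r,q,\alpha)$ replaced by $(\eta,\infty,1,\eta)$. The resulting functions satisfy (A$_\eta$), and $[g]_{s,r,q}\le[g]_{\eta,\infty,1}\le M$, so they belong to $\mathcal G$. When $r=\infty$, the rate (3.1) does not depend on $q$, and the two bounds agree. $\square$

## References

[1] Abramovich, F. and Benjamini, Y. (1996). Adaptive thresholding of wavelet coefficients, *Computational Statistics and Data Analysis*, **22**, 351-361.

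[2] Abramovich, F., Benjamini, Y., Donoho, D.L. and Johnstone, I.M. (2006). Adapting to unknown sparsity by controlling the false discovery rate, *Annals of Statistics*, **34**, 584-653.

[3] Chesneau, C., Dewan, I. and Doosti, H. (2016). Nonparametric estimation of a quantile density function by wavelet methods, *Computational Statistics and Data Analysis*, **94**, 161-174. Statements are quoted from hal-01153638v3.

[4] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms, *Applied and Computational Harmonic Analysis*, **1**, 54-81.

[5] Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators, *Applied and Computational Harmonic Analysis*, **3**, 215-228.

[6] Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding, *Annals of Statistics*, **24**, 508-539.

[7] Falk, M. (1986). On the estimation of the quantile density function, *Statistics and Probability Letters*, **4**, 69-73.

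[8] Franguridi, G. (2022). Bias correction and uniform inference for the quantile density function, arXiv:2207.09004.

[9] Fryzlewicz, P. (2008). Data-driven wavelet-Fisz methodology for nonparametric function estimation, *Electronic Journal of Statistics*, **2**, 863-896.

[10] Jacobsen, N. and Neumeyer, N. (2026). Local polynomial estimation of quantile density functions, arXiv:2607.16016.

[11] Jones, M.C. (1992). Estimating densities, quantiles, quantile densities and density quantiles, *Annals of the Institute of Statistical Mathematics*, **44**, 721-727.

[12] Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well concentrated bases, *Test*, **9**, 283-345.

[13] Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets, *Bernoulli*, **10**, 1053-1105.

[14] Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality, *Annals of Probability*, **18**, 1269-1283.

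[15] Parzen, E. (1979). Nonparametric statistical data modeling, *Journal of the American Statistical Association*, **74**, 105-122.

[16] Pyke, R. (1965). Spacings, *Journal of the Royal Statistical Society, Series B*, **27**, 395-449.

[17] Shirazi, E. and Doosti, H. (2022). Nonparametric estimation of a quantile density function under $L_p$ risk via block thresholding method, *Communications in Statistics - Simulation and Computation*, **51**.

[18] Soni, P., Dewan, I. and Jain, K. (2012). Nonparametric estimation of quantile density function, *Computational Statistics and Data Analysis*, **56**, 3876-3886.

[19] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

[20] Vershynin, R. (2018). *High-Dimensional Probability*, Cambridge University Press, Cambridge.

[21] *Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes* (2026), arXiv:2612.35086, Appendix C.2.
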